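\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ploc}{P_{\rm loc}}
\newcommand{\nd}[1]{\| #1 \|_d}
\newcommand{\nG}[1]{\| #1 \|_\Gamma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp mesh-independent convergence exponents of GDSW preconditioned
conjugate gradients for multicompartment problems on rectangular cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the iteration bound for the GDSW preconditioner of Huynh, Pavarino and Scacchi can be improved by using the fact that the right-hand side of each time step acts only on membrane jumps. We consider a planar block of congruent rectangular cells in an insulated extracellular frame, bilinear elements on a uniform mesh, and time steps with $\tau\sigma_M(1+\log(H/h))\le C_mH$. In this range the condition number need not be bounded. Nevertheless, the relative energy error after $k$ conjugate gradient iterations decays like a power of $k$, uniformly in the mesh size, the time step and the number of cells, with constants that depend on the conductivities. If these are not all equal, the worst-case error is $k^{-\min\{1,2\gamma\}+o(1)}$, where $\gamma$ is the least singular exponent at the corners of the cells. For a checkerboard, the rate deteriorates exactly when the contrast exceeds $3+2\sqrt2$. For such conductivities no coarse space of dimension $o(H/h)$ improves on the rate $1/k$. If no corner has exponent $1/2$, one additional, non-local, coarse function for each corner of exponent less than $1/2$ attains it.
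\end{abstract}

\section{Introduction}
This work gives upper and lower bounds for the preconditioned conjugate gradient (PCG) method on the linear systems that arise in the time stepping of multicompartment reaction-diffusion problems. The main example is the cardiac EMI (Extracellular - Membrane - Intracellular) model, whose potential is harmonic in each compartment and jumps across the membranes.

For composite Discontinuous Galerkin (DG) discretizations of these problems, Huynh, Pavarino and Scacchi \cite{HPS} adapted the generalized Dryja-Smith-Widlund (GDSW) preconditioner of \cite{DKW}. With minimal overlap, the condition number bound stated there is
\begin{equation}\label{eq:HPS}
C\,\sigma_M\Big(1+\frac Hh\Big)\Big(1+\frac1{\tau\sigma_m}\Big)\Big(1+\log\frac Hh\Big)^2,
\end{equation}
where $H$ is the cell size, $h$ the mesh size, $\tau$ the time step, and $\sigma_m,\sigma_M$ are the extreme conductivities. The resulting iteration bound grows at least like $(H/h)^{1/2}\tau^{-1/2}$. The experiments in \cite{HPS} show a slow growth in $H/h$ and little sensitivity to $\tau$ or to checkerboard conductivities.

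Polylogarithmic condition number bounds are known for BDDC preconditioners of the EMI model in two dimensions \cite{HCPWS}, in three dimensions \cite{Goebel} and for mixed discretizations \cite{Chu}. Multigrid methods are studied in \cite{Budisa}, the spectral distribution of the EMI matrices in \cite{Benedusi}, and GDSW methods for high-order conforming elements in \cite{Bev}. For two-level Schwarz methods with small overlap, Brenner \cite{Brenner} proved in the conforming case that the factor $H/h$ in the condition number cannot be removed. A condition number, however, accounts for all right-hand sides. Those of the EMI model are special, since they vanish on every continuous test function. We are not aware of an analysis of the GDSW method that uses this property.

We show that it changes the dependence of the iteration count on the mesh. Our setting is a planar block of rectangular cells in an extracellular frame, as in the tests of \cite{HPS}. Let $\cE_k$ be the largest relative energy error after $k$ iterations over all such right-hand sides, and let $\gamma\in(0,1]$ be the least singular exponent of $\dive(\sigma\nabla\,\cdot)$ at the corners of the cells. The main results are the following.
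\begin{itemize}
\item If $\tau\sigma_M(1+\log(H/h))\le C_mH$, with $C_m$ the membrane capacitance, then $\cE_k\le Ck^{-2s}$ for all $s<\gamma$ with $0<s\le1/2$. The constant is independent of $h$, $H$, $\tau$ and the number of cells (Theorem \ref{thm:upper}). At a fixed tolerance, the factors of \eqref{eq:HPS} that involve $h$ and $\tau$ therefore disappear from the iteration count.
\item If the conductivities are not all equal, then no coarse space of dimension $o(H/h)$ gives a mesh-independent bound better than $c/k$ (Theorem \ref{thm:any}).
\item If $\gamma<1/2$, the exponent $2\gamma$ cannot be improved for the GDSW coarse space (Theorem \ref{thm:gdsw}). If no corner has exponent $1/2$, adding at most one non-local coarse function per corner restores the rate $1/k$ (Theorem \ref{thm:upper}).
\end{itemize}

Several ideas are borrowed. Algebraic convergence of conjugate gradients under a source condition, and the Chebyshev argument for its optimality, belong to the theory of ill-posed problems \cite{Nem,Hanke}. The solutions of the time steps are discrete double layer potentials, and the $L^2$ theory of transmission problems \cite{EFV} suggests that their traces are controlled by their jumps. At the corners we use Kondrat'ev's weighted norms \cite{Kondratiev} and Kellogg's singular functions \cite{Kellogg}. Our contribution is to prove that membrane data satisfy a source condition for the Schwarz operator, and to find the exact exponent of the resulting PCG rate.

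Section \ref{sec:model} describes the problem and Section \ref{sec:prec} the preconditioner, together with some auxiliary estimates. The three theorems are stated and proved in Section \ref{sec:bounds}. Section \ref{sec:appl} applies them to the conductivity distributions tested in \cite{HPS}, and Section \ref{sec:concl} lists what remains open.

\section{The multicompartment reaction-diffusion problem}\label{sec:model}
{\bf The continuous problem.}
Let $\Omega\subset\R^2$ be a rectangle, divided by a Cartesian grid into \emph{tiles} $T$ of size $\beta H\times H$, where $\beta$ is a fixed positive integer. The cells $\Omega_1,\dots,\Omega_N$ are single tiles and form a rectangular block that does not touch $\partial\Omega$. The other tiles form the extracellular frame $\Omega_0$. A \emph{side} is a common side of two tiles, and an \emph{edge} is a side that separates two compartments. The membrane $\Gamma$ is the union of the closed edges. We orient each edge and write $Ju$ for the jump of $u$ across $\Gamma$. The conductivity $\sigma$ is a constant $\sigma_i>0$ on $\Omega_i$, and $\sigma_m=\min_i\sigma_i$, $\sigma_M=\max_i\sigma_i$. With
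\[
a(u,v)=\sum_{i=0}^N\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i\,dx
\]
and an insulated outer boundary, the weak form of the model of \cite{HPS} is
\[
(C_m\partial_tJu+F,\,Jv)_\Gamma+a(u,v)=0\qquad\forall v\in\textstyle\prod_iH^1(\Omega_i).
\]
Here $(\cdot,\cdot)_\Gamma$ is the inner product of $L^2(\Gamma)$, and $F$ collects the ionic, gap junction and applied membrane currents. Inner products and norms without a subscript refer to $L^2(\Omega)$, and $|\cdot|_1$ is the broken $H^1$ seminorm.

\medskip\noindent{\bf The discrete problem.}
We use a uniform mesh of squares of size $h=H/n$, $n\ge2$. Let $V_i$ be the space of continuous piecewise bilinear functions on $\overline\Omega_i$, let $V=V_0\times\dots\times V_N$, and let $I^h$ denote nodal interpolation. One implicit-explicit Euler step consists in finding $u\in V$ such that
\begin{equation}\label{eq:step}
d(u,v):=\tau a(u,v)+C_m(Ju,Jv)_\Gamma=C_m(g,Jv)_\Gamma\qquad\forall v\in V,
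\end{equation}
where $g=Ju^{\rm old}-\tau F^{\rm old}/C_m$. We identify functions that differ by a global constant, so that $\nd v=d(v,v)^{1/2}$ is a norm. For $g\in L^2(\Gamma)$ we write $u=Sg$. The $d$-orthogonal complement of the range of $S$ is the kernel of $J$. Hence this range is
\[
W=\{u\in V:\ a(u,v)=0\ \text{ for all continuous }v\in V\}.
\]

Rescaling lengths and multiplying $d$ by a constant do not affect relative errors. Outside the statements of the theorems we therefore take $H=C_m=\sigma_M=1$, unless otherwise specified. Then $\nG{Jv}\le\nd v$ and $\nd{Sg}\le\nG g$.

\medskip\noindent{\bf The singular exponents.}
Let $\cV\notin\partial\Omega$ be a corner of a tile, with polar coordinates $(r,\theta)$ centered at it. Let $\sigma_{(1)},\dots,\sigma_{(4)}$ be the conductivities of the four surrounding tiles in cyclic order. Consider the $2\pi$-periodic problem $-(\sigma\Theta')'=\nu^2\sigma\Theta$. We write $0=\nu_0<\nu_1\le\nu_2\le\cdots$ for its exponents and $\Theta_m$ for its eigenfunctions, orthonormal in $L^2(\sigma\,d\theta)$. Put $\gamma_\cV=\nu_1$. The following computation is classical; see \cite{Kellogg,CO}.

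\begin{lemma}\label{lem:exp}
With $\kappa=\sigma_{(1)}\sigma_{(3)}/(\sigma_{(2)}\sigma_{(4)})$, the exponent $\gamma_\cV$ is the solution in $(0,1]$ of
\begin{equation}\label{eq:gamma}
\cot^2\frac{\pi\gamma_\cV}2=\frac{\kappa+\kappa^{-1}-2}{\big(\sum_l\sigma_{(l)}\big)\big(\sum_l\sigma_{(l)}^{-1}\big)},
\end{equation}
and $\nu_2\ge1$. If two of the four tiles share a side and have the same conductivity, then $\gamma_\cV>1/2$.
\end{lemma}
\begin{proof}
Let $c=\cos(\pi\nu/2)$ and $\varsigma=\sin(\pi\nu/2)$. The $l$-th quadrant propagates $(\Theta,\sigma\Theta'/\nu)$ by the matrix
$\left(\begin{smallmatrix}c&\varsigma/\sigma_{(l)}\\-\sigma_{(l)}\varsigma&c\end{smallmatrix}\right)$,
of determinant one. A periodic solution exists if and only if the product of the four matrices has trace $2$. This trace is
\[
2+\varsigma^2\Big[\varsigma^2(\kappa+\kappa^{-1}-2)-c^2\sum_l\sigma_{(l)}\sum_l\sigma_{(l)}^{-1}\Big].
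\]
Thus the exponents in $(0,2)$ are the solution $\gamma_\cV$ of \eqref{eq:gamma} and $2-\gamma_\cV$. Now $\nu_3$ is continuous in the conductivities, equals $2$ when they coincide, and never lies in $(2-\gamma_\cV,2)$. Hence $\nu_3\ge2$ always, which forces $\nu_2\ge2-\gamma_\cV\ge1$. Finally, if for instance $\sigma_{(3)}=\sigma_{(4)}$, then $\kappa=\sigma_{(1)}/\sigma_{(2)}$ and the quotient in \eqref{eq:gamma} is less than one.
\end{proof}

For corners on $\partial\Omega$ we reflect $\sigma$ evenly, which gives $\kappa=1$ and $\gamma_\cV=1$. We set
\[
\gamma=\min_\cV\gamma_\cV .
\]
By the last assertion of Lemma \ref{lem:exp}, a corner with $\gamma_\cV\le1/2$ is surrounded by four cells.

\section{The GDSW preconditioner}\label{sec:prec}
\subsection{Coarse spaces}
We take the endpoints of the edges as vertices. The GDSW space of \cite{HPS} consists of the functions in $V$ that have one common value at the interior nodes of each edge, on both sides of it, and are discrete harmonic at the nodes not on $\Gamma$. At a vertex, each compartment has its own arbitrary value.

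We also consider an enlargement of this space. Fix a smooth $\chi$ with $\chi=1$ on $[0,1/4]$ and support in $[0,1/2)$. For a corner with $\gamma_\cV<1/2$ put
\[
\psi_\cV=\chi(r)\,r^{\gamma_\cV}\Theta_1(\theta),\qquad f_\cV=-\dive(\sigma\nabla\psi_\cV).
\]
Then $f_\cV$ is a bounded function with zero mean. Define $\xi_\cV\in W$ by $d(\xi_\cV,w)=(f_\cV,w)$ for all $w\in W$. For $0<s\le1/2$, the \emph{$s$-enriched space} is spanned by the GDSW space and the $\xi_\cV$ with $\gamma_\cV<s$. For $s<\gamma$ it is the GDSW space itself.

\subsection{Local spaces and the iteration}
As in \cite{HPS} the overlap is minimal: $V_i'$ is spanned by the nodal basis functions, of any compartment, whose nodes lie in $\overline\Omega_i$. Let $P_i$ and $P_C$ be the $d$-orthogonal projections onto $V_i'$ and onto a coarse space $V_C$. The additive Schwarz operator \cite{TW} is
\[
P=P_C+\Ploc,\qquad \Ploc=\sum_{i=0}^NP_i .
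\]
The quantity $\nd{P_iv}^2$ is at most the energy of $v$ on the elements and membrane segments that touch $\overline\Omega_i$. Each of these touches at most four tiles, so the spectrum of $P$ lies in $(0,5]$. We write $\Pi(I)$ for the spectral projection of $P$ on an interval $I$, and $\Pi_t=\Pi((0,t])$.

PCG minimizes the energy error over the Krylov space. Hence, with zero initial guess, the largest relative error after $k$ iterations on \eqref{eq:step} is
\[
\cE_k=\sup_{0\ne u\in W}\ \min_{\deg p\le k,\ p(0)=1}\frac{\nd{p(P)u}}{\nd u}.
\]

\subsection{Auxiliary results}\label{sec:aux}
Fix $s\in(0,1/2]$ different from all $\gamma_\cV$. Here and in Section \ref{sec:upper}, the constants hidden in $\lesssim$ depend only on
\begin{equation}\label{eq:dep}
\beta,\qquad\sigma_M/\sigma_m,\qquad s,\qquad\text{a positive lower bound for }\min_\cV|\gamma_\cV-s| .
\end{equation}
We denote by $r$ the distance to the nearest corner of a tile.

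\begin{lemma}\label{lem:reg}
Let $f$ have zero mean on every tile, with $M=\|r^{1-s}f\|<\infty$. There are $z\in H^1(\Omega)$ and numbers $c_\cV$ such that
$a(z,v)=(f-\sum_{\gamma_\cV<s}c_\cV f_\cV,\,v)$ for all $v\in H^1(\Omega)$, and
\[
\sum_T\Big(\|r^{-s}\nabla z\|^2_{L^2(T)}+\|r^{1-s}\nabla^2z\|^2_{L^2(T)}+\|r^{1/2-s}\nabla z\|^2_{L^2(\partial T)}\Big)\lesssim M^2 .
\]
\end{lemma}
\begin{proof}
Since $s>0$, the H\"older and Sobolev inequalities give $\inf_c\|r^{s-1}(v-c)\|_{L^2(T)}\lesssim|v|_{H^1(T)}$. Hence the problem $a(\tilde z,v)=(f,v)$ has a solution in $H^1(\Omega)$ with $|\tilde z|_1\lesssim M$. We extend $\sigma$, $f$ and $\tilde z$ across $\partial\Omega$ by even reflection.

Let $B$ be the disc of radius $1/2$ about a corner $\cV$, let $\tilde z_B$ be the mean of $\tilde z$ on $B$, and put $y=\chi(r)(\tilde z-\tilde z_B)$. The gradient of $\chi$ is tangent to the sides. Thus $-\dive(\sigma\nabla y)=\sigma\tilde f$ without interface terms, and
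\[
M_\cV:=\|r^{1-s}\tilde f\|_{L^2(B)}\lesssim\|r^{1-s}f\|_{L^2(B)}+|\tilde z|_{H^1(B)},\qquad\sum_\cV M_\cV^2\lesssim M^2 .
\]
Put $t=\log r$ and expand $y=\sum y_m(t)\Theta_m$ and $r^2\tilde f=\sum F_m(t)\Theta_m$. Then $-y_m''+\nu_m^2y_m=F_m$ on $\R$, the functions $y_m'$ and $\nu_my_m$ are square integrable, $F_m=0$ for $t>0$, and $\sum_m\|e^{-st}F_m\|^2_{L^2(\R)}\lesssim M_\cV^2$. Therefore
\[
y_0'(t)=-\int_{-\infty}^tF_0,\qquad y_m=\frac{e^{-\nu_m|\cdot|}}{2\nu_m}*F_m\quad(m\ge1).
\]
If $\nu_1<s$, set $c_\cV=(2\nu_1)^{-1}\int e^{-\nu_1t}F_1\,dt$. Then $|c_\cV|\lesssim M_\cV$, since $\nu_1^2\ge\sigma_m/\sigma_M$ by the min-max principle. In this case replace $y_1$ by
\[
y_1(t)-c_\cV e^{\nu_1t}=-\int_{-\infty}^t\frac{\sinh\nu_1(t-t')}{\nu_1}F_1(t')\,dt' .
\]
Recall that $\nu_2\ge1$. After this replacement, Young's convolution inequality bounds the $L^2(\R)$ norms of $e^{-st}y_m'$ and $e^{-st}\nu_my_m$ by $|\nu_m-s|^{-1}\|e^{-st}F_m\|_{L^2(\R)}$, for every $m\ge0$.

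Let $z=\tilde z-\sum_{\gamma_\cV<s}c_\cV\psi_\cV$. Summing over $m$ and $\cV$ bounds $r^{-s}\nabla z$ on $\{r<1/4\}$. On the rest of $\Omega$ we use $|z|_1\lesssim M$. Hence $\|r^{-s}\nabla z\|\lesssim M$.

Finally, cover the complement of the corners, with bounded overlap, by discs of radius comparable to $r$ whose doubles meet at most one line of the tiling. The local $H^2$ estimate for a straight interface, which follows from tangential difference quotients, bounds the tilewise $L^2$ norm of $\nabla^2z$ on a disc by the norms of $\dive(\sigma\nabla z)$ and $r^{-1}\nabla z$ on its double. Multiplying by $r^{1-s}$ and summing gives the second term. The scaled trace inequality on the same discs gives the third.
\end{proof}

Let $u\in W$, write $u_T=u|_T$, and let $\bar u_T$ be the mean of $u_T$ with weight $r^{2s-2}$. For a side $E$ between tiles $T$ and $T'$, let $R_E$ be the rectangle that they form and let $*$ denote reflection in $E$. Define
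\[
c_E=\frac{\sigma_T\bar u_T+\sigma_{T'}\bar u_{T'}}{\sigma_T+\sigma_{T'}},\qquad
w_E=\frac{\sigma_Tu_T+\sigma_{T'}u_{T'}^*}{\sigma_T+\sigma_{T'}}-c_E\quad\text{on }T,
\]
and extend $w_E$ evenly to $R_E$. Testing the definition of $W$ with continuous nodal functions shows that \emph{$w_E$ is discrete harmonic at every interior node of $R_E$}, including those on $E$. Moreover,
\begin{equation}\label{eq:avg}
|u_T-c_E-w_E|\le|Ju|,\qquad|u_{T'}-c_E-w_E|\le|Ju|\qquad\text{on }E,
\end{equation}
where $Ju=0$ on sides that are not edges. We put
\[
X_E=\|r^{s-1}w_E\|_{L^2(R_E)},\qquad\eta=\min\{1,h+\tau\},\qquad Y=\eta^{s-1/2}\nd u\ \ge\ \nd u .
\]

\begin{lemma}\label{lem:dual}
If $u\in W$ and $(f_\cV,u)=0$ whenever $\gamma_\cV<s$, then
$\sum_E\big(X_E^2+|\bar u_T-\bar u_{T'}|^2\big)\lesssim Y^2$.
\end{lemma}
\begin{proof}
Let $v$ be the continuous function obtained by averaging the values of $u$ at each node. Then $a(u,u)\le a(u-v,u-v)\lesssim h^{-1}\nG{Ju}^2$. Since also $\tau a(u,u)\le\nd u^2$, we have
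\begin{equation}\label{eq:H1}
|u|_1\lesssim\eta^{-1/2}\nd u .
\end{equation}
Next,
\begin{equation}\label{eq:wjump}
\nG{r^{s-1/2}Ju}\lesssim\eta^{s-1/2}\nG{Ju}+\eta^s|u|_1\lesssim Y .
\end{equation}
The first inequality is clear on $\{r\ge\eta\}$. On a segment of length $\eta$ starting at a vertex, $\pm Ju$ is the trace of $u_T-u_{T'}^*$, which is an $H^1$ function on an $\eta\times\eta$ square. There the inequality follows by scaling, because traces of $H^1$ functions lie in every $L^p$ with $p<\infty$.

Let $X^2=\sum_T\|r^{s-1}(u-\bar u_T)\|^2_{L^2(T)}$. Apply Lemma \ref{lem:reg} to $f=r^{2s-2}(u-\bar u_T)$, for which $M=X$ and $(f,u)=X^2$. In two dimensions $W^{2,1}$ embeds in $H^1\cap C^0$, so on each element $K$
\[
|z-I^hz|_{H^1(K)}\lesssim\|\nabla^2z\|_{L^1(K)}\lesssim h^s\|r^{1-s}\nabla^2z\|_{L^2(K)} .
\]
We apply Green's formula on each tile and use $(f_\cV,u)=0$ and $a(I^hz,u)=0$. By \eqref{eq:H1} and \eqref{eq:wjump},
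\[
X^2\le|a(z-I^hz,u)|+\int_\Gamma|\sigma\partial_nz|\,|Ju|\lesssim X\big(h^s|u|_1+\nG{r^{s-1/2}Ju}\big)\lesssim XY .
\]
Thus $\sum_EX_E^2\lesssim X^2\lesssim Y^2$.

For the means, let $y=u_T-u_{T'}^*$ and $c=\bar u_T-\bar u_{T'}$. Fix a smooth $\phi$ on $\overline T$ with $\phi=0$ on $\partial T$, $\partial_n\phi=0$ on $\partial T\setminus E$ and $\int_E\partial_n\phi=1$. Since $y$ is discrete harmonic in $T$, Green's formula gives
\[
c=\int_Ey\,\partial_n\phi-\int_T(y-c)\Delta\phi-\int_T\nabla y\cdot\nabla(\phi-I^h\phi).
\]
Squaring and summing over $E$ gives the bound $\nG{Ju}^2+X^2+h^2|u|_1^2\lesssim Y^2$.
\end{proof}

For $h\le\rho\le1$ define on $R_E$ the cutoff
\[
\vartheta_{E,\rho}=\min\Big\{1,\frac{\beta\operatorname{dist}(\cdot,\partial R_E)}r\Big\}\,\min\Big\{1,\Big(\frac{2r}\rho-1\Big)_+\Big\},
\]
extended by zero. It vanishes on $\partial R_E$ and on $\{r\le\rho/2\}$, equals one on $E\cap\{r\ge\rho\}$, and satisfies $|\nabla\vartheta_{E,\rho}|\lesssim(r+\rho)^{-1}$.

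\begin{lemma}\label{lem:cacc}
For $u\in W$ and $h\le\rho\le1$,
\[
|I^h(\vartheta_{E,\rho}w_E)|_1\lesssim\rho^{-s}X_E,\qquad
\sum_{\text{\rm nodes }x\in\overline E}h\,(r(x)+h)^{2s-1}w_E(x)^2\lesssim X_E^2 .
\]
\end{lemma}
\begin{proof}
The bilinear stiffness matrix on a square mesh is the graph Laplacian with weight $1/3$ between each node and its eight neighbours. Let $\vartheta$ vanish on $\partial R_E$. Testing the equation for $w_E$ with $I^h(\vartheta^2w_E)$ gives the discrete Caccioppoli identity
\[
|I^h(\vartheta w_E)|_1^2=\frac13\sum_{x\sim x'}w_E(x)w_E(x')\big(\vartheta(x)-\vartheta(x')\big)^2 .
\]
For $\vartheta=\vartheta_{E,\rho}$ the sum is $\lesssim\|(r+\rho)^{-1}w_E\|^2_{L^2(R_E)}\le\rho^{-2s}X_E^2$. This is the first bound.

For $\vartheta=r^s\vartheta_{E,h}$ we have $|\nabla\vartheta|\lesssim(r+h)^{s-1}$, so $v=I^h(\vartheta w_E)$ satisfies $|v|_1\lesssim X_E$. Since $v\in H^1_0(R_E)$, integration along circular arcs about the endpoints of $E$, together with the usual trace inequality away from them, gives $\int_Ev^2/r\lesssim|v|_1^2$. This bounds the terms of the interior nodes of $E$, where $v=r^sw_E$. At an endpoint $x$, with $K$ an adjacent element, $h^{2s}w_E(x)^2\lesssim h^{2s-2}\|w_E\|^2_{L^2(K)}\lesssim X_E^2$.
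\end{proof}

\section{Upper and lower convergence rate bounds}\label{sec:bounds}
All statements refer to the geometry of Section \ref{sec:model} and the local spaces of Section \ref{sec:prec}. Let
\[
\Lambda=1+\frac{\tau\sigma_M}{C_mH}\Big(1+\log\frac Hh\Big).
\]

\begin{theorem}\label{thm:upper}
Let $s\in(0,1/2]$ be different from all $\gamma_\cV$, and let $V_C$ be the $s$-enriched space, which is the GDSW space if $s<\gamma$. Then
\[
\cE_k\le C\,\Lambda^{1/2}\,k^{-2s}\qquad\text{for all }k\ge1,
\]
where $C$ depends only on the quantities in \eqref{eq:dep}, and not on $N$, $H$, $h$ or $\tau$.
\end{theorem}

In the lower bounds the tissue, that is, the geometry and the coefficients, is fixed. We let $h\to0$ with $\tau=C_mh/\sigma_M$, so that $\Lambda\le2$.

\begin{theorem}\label{thm:any}
Assume that $\sigma_0,\dots,\sigma_N$ are not all equal, and let $\tau=C_mh/\sigma_M$. There is $c>0$, depending only on the ratios of the conductivities, such that for every family of coarse spaces with $\dim V_C=o(H/h)$,
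\[
\liminf_{h\to0}\cE_k\ge\frac ck\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:gdsw}
Assume that $\gamma<1/2$, let $\tau=C_mh/\sigma_M$, and let $V_C$ be the GDSW space. For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending on $\varepsilon$ and the tissue, such that
\[
\liminf_{h\to0}\cE_k\ge c_\varepsilon\,k^{-2\gamma-\varepsilon}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The three theorems together give the exact exponent.

\begin{corollary}\label{cor}
Fix a tissue whose conductivities are not all equal and use the GDSW space. Let $\overline\cE_k$ be the supremum of $\cE_k$ over all $(h,\tau)$ with $\Lambda\le2$. Then
\[
\lim_{k\to\infty}\frac{\log\overline\cE_k}{\log k}=-\min\{1,2\gamma\}.
\]
If $\gamma>1/2$, then $c/k\le\overline\cE_k\le C/k$.
\end{corollary}

\begin{remark}
A bounded condition number would give geometric convergence. Hence the condition number tends to infinity in the situation of Theorem \ref{thm:any}, and Theorem \ref{thm:upper} cannot be derived from any condition number estimate.
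\end{remark}

\begin{remark}
The polynomial used to prove Theorem \ref{thm:upper} is independent of $u$ and bounded by one on the spectrum. Suppose that PCG is started from the previous time step, whose linear system had exact solution $u^{\rm old}$ and was solved with error $e$. Since $u-u^{\rm old}\in W$, the new error is at most $C\Lambda^{1/2}k^{-2s}\nd{u-u^{\rm old}}+\nd e$.
\end{remark}

\subsection{The upper bound}\label{sec:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
The main step is the source condition
\begin{equation}\label{eq:source}
\nd{\Pi_tu}\lesssim\Lambda^{1/2}t^s\nd u\qquad\text{for all }u\in W,\ t>0 .
\end{equation}
It is trivial for $t\ge1$, so let $t<1$. Suppose that $u=u'+u_C+\sum_iu_i''$ with $u'\in V$, $u_C\in V_C$ and $u_i''\in V_i'$. The function $v=\Pi_tu$ satisfies $\nd{P_Cv}^2+\sum_i\nd{P_iv}^2=d(Pv,v)\le t\nd v^2$. From $\nd v^2=d(u,v)$ and the Cauchy-Schwarz inequality we get
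\begin{equation}\label{eq:K}
\nd{\Pi_tu}\le\nd{u'}+t^{1/2}\Big(\nd{u_C}^2+\sum_i\nd{u_i''}^2\Big)^{1/2}.
\end{equation}
In particular, \eqref{eq:source} holds for $u\in V_C$. We may therefore subtract from $u$ its $d$-orthogonal projection onto the span of the added functions $\xi_\cV$, and assume that $(f_\cV,u)=0$ whenever $\gamma_\cV<s$. Then Lemma \ref{lem:dual} applies.

Once $u'$ and $u_C$ are chosen, we let $u_i''$ be the restriction of $u''=u-u'-u_C$ to $\Omega_i$, extended by zero. Thus
\begin{equation}\label{eq:cut}
\sum_i\nd{u_i''}^2=\tau a(u'',u'')+\sum_i\|u_i''\|^2_{L^2(\partial\Omega_i\cap\Gamma)} .
\end{equation}
Let $b$ be the continuous function, bilinear on each tile, whose value at each corner is $\bar u_T$ for some tile $T$ at that corner. Put $\delta_E=\max_{R_E}|c_E-b|$. Then $|\nabla b|\lesssim\delta_E$ on $R_E$, and $\sum_E\delta_E^2\lesssim Y^2$ by Lemma \ref{lem:dual}. The continuous function
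\[
b_\rho=b+\sum_EI^h\big(\vartheta_{E,\rho}(c_E-b)\big)
\]
equals $c_E$ at the nodes of $E\cap\{r\ge\rho\}$. Since $\int_{R_E}(r+\rho)^{-2}\lesssim1+\log(1/\rho)$,
\begin{equation}\label{eq:brho}
|b_\rho|_1^2\lesssim\big(1+\log(1/\rho)\big)Y^2 .
\end{equation}

\emph{Local solvers: the case $\eta\le t<1$.} Take $\rho=\eta/t\in[h,1]$, $u_C=0$ and
\[
u'=b_\rho+\sum_EI^h(\vartheta_{E,\rho}w_E).
\]
This function is continuous. By Lemmas \ref{lem:dual} and \ref{lem:cacc} and by \eqref{eq:brho},
\[
\nd{u'}^2\lesssim\tau\rho^{-2s}Y^2=\frac\tau\eta\,t^{2s}\nd u^2\le\Lambda\,t^{2s}\nd u^2 .
\]
On $E$, the function $c_E+w_E-u'$ has the nodal values $(1-\vartheta_{E,\rho})(w_E+c_E-b)$, which vanish where $r\ge\rho$. By Lemma \ref{lem:cacc}, its squared $L^2(E)$ norm is $\lesssim\rho^{1-2s}X_E^2+\rho\,\delta_E^2$. With \eqref{eq:avg} and \eqref{eq:cut} we obtain
\[
\sum_i\nd{u_i''}^2\lesssim\Lambda\nd u^2+\rho^{1-2s}Y^2\lesssim\Lambda\,t^{2s-1}\nd u^2 .
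\]
Now \eqref{eq:K} gives \eqref{eq:source}.

\emph{Coarse solver: the case $t<\eta$.} Take $u'=0$, and let $u_C$ be the discrete harmonic extension of the values of $b_h$ on $\Gamma$. It is a continuous GDSW function, and $\nd{u_C}^2\le\tau a(b_h,b_h)\lesssim\Lambda Y^2$ by \eqref{eq:brho}. On each edge, Lemma \ref{lem:cacc} gives $\|c_E+w_E-u_C\|^2_{L^2(E)}\lesssim X_E^2+\delta_E^2$. Hence $\sum_i\nd{u_i''}^2\lesssim\Lambda Y^2$ by \eqref{eq:avg} and \eqref{eq:cut}. Since $tY^2=t\eta^{2s-1}\nd u^2\le t^{2s}\nd u^2$, we again obtain \eqref{eq:source}.

\emph{The iteration.} Define a polynomial $p$ of degree $k$ by the Fej\'er kernel,
\[
p(5\sin^2x)=\Big(\frac{\sin((k+1)x)}{(k+1)\sin x}\Big)^2 .
\]
Then $p(0)=1$ and $0\le p(\lambda)\le\min\{1,t_0/\lambda\}$ on $(0,5]$, where $t_0=5/(k+1)^2$. By \eqref{eq:source} and $2s\le1$,
\[
\nd{p(P)u}^2\le\nd{\Pi_{t_0}u}^2+\sum_{j\ge0}4^{-j}\nd{\Pi_{2^{j+1}t_0}u}^2\lesssim\Lambda\,t_0^{2s}\nd u^2 .\qedhere
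\]
\end{proof}

\subsection{The lower bound for arbitrary coarse spaces}
For the lower bounds we measure lengths in units of $h$. Since $\tau\sigma_M=C_mh$, we may then assume
\[
h=\tau=C_m=\sigma_M=1,\qquad H=n\to\infty,\qquad d(u,v)=a(u,v)+(Ju,Jv)_\Gamma .
\]
Choose an edge $E$ between two compartments with different conductivities. In this subsection we label them $1$ and $2$; one of them may be the frame. We first construct approximate eigenfunctions of $\Ploc$ that have a jump across $E$.

\begin{lemma}\label{lem:packet}
There are $\lambda_*,c_*>0$, depending only on $\sigma_1,\sigma_2$, with the following property. For all $\lambda\in(0,\lambda_*]$ and $\delta>0$ there is a finitely supported nodal function, independent of $n$, such that each of its translates $v$ along $E$ whose support lies in $R_E$, at distance at least $2$ from $\partial R_E$, satisfies
\[
\nd v=1,\qquad\nd{(\Ploc-\lambda)v}\le\delta,\qquad\nG{Jv}^2\ge c_*\lambda .
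\]
\end{lemma}
\begin{proof}
Take coordinates with $E\subset\{x=0\}$ and with compartment $1$ in $\{x<0\}$. For small $\omega>0$ put $m_\omega=(2+\cos\omega)/3$ and $\xi^2=(2-2\cos\omega)/m_\omega$. On nodal functions $z(x)\cos\omega y$, the stencil of $d$ acts as $m_\omega$ times the matrix of
\[
d_\omega(z,z)=\int_{\R\setminus\{0\}}\sigma\,(z'^2+\xi^2z^2)\,dx+[z]^2,\qquad[z]=z(0^-)-z(0^+),
\]
where $z$ is piecewise linear with nodes at the integers.

\emph{The profile.} Let $A=1+\xi^2/3$, $B=1-\xi^2/6$, $D=\sqrt{A^2-B^2}$ and $q=(A-D)/B\in(0,1)$. On a half-line, the decaying discrete solution is $q^{|x|}$, and its energy is $\sigma D$. Let $\tilde z_1$ and $\tilde z_2$ represent the functionals $z\mapsto z(-1)$ and $z\mapsto z(1)$ with respect to $d_\omega$. Both are multiples of $q^{|x|}$ for $x\le-1$ and for $x\ge1$. Eliminating the nodes $x\ne0$ gives
\[
\begin{pmatrix}1+\sigma_1D&-1\\-1&1+\sigma_2D\end{pmatrix}
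\begin{pmatrix}\tilde z_1(0^-)\\ \tilde z_1(0^+)\end{pmatrix}=\begin{pmatrix}q\\0\end{pmatrix},
\qquad\tilde z_1(-1)=q\,\tilde z_1(0^-)+\frac1{\sigma_1(A+D)} .
\]
The determinant is $\Delta=(\sigma_1+\sigma_2)D+\sigma_1\sigma_2D^2$. Using $q^2(A+D)=A-D$, we find
\[
[\tilde z_1]=\frac{q\sigma_2D}\Delta,\quad d_\omega(\tilde z_1,\tilde z_2)=\frac{q^2}\Delta,\quad
d_\omega(\tilde z_1,\tilde z_1)=\frac{q^2}\Delta(1+e_1),\quad e_1=\sigma_2D+\frac\Delta{\sigma_1(A-D)} .
\]
The formulas for $\tilde z_2$ are symmetric, with the opposite sign of the jump.

Let $z_i$ be $\tilde z_i$ normalized in $d_\omega$, and let $\varrho=d_\omega(z_1,z_2)=((1+e_1)(1+e_2))^{-1/2}$. The function $\lambda(\omega)=1-\varrho$ is continuous and positive, and it is $O(D)$, where $D\to0$ as $\omega\to0$. Moreover $d_\omega(z_1+z_2,z_1+z_2)\le4$ and
\[
[z_1+z_2]^2=\frac{D^2}\Delta\Big(\frac{\sigma_2}{\sqrt{1+e_1}}-\frac{\sigma_1}{\sqrt{1+e_2}}\Big)^2
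=\frac{(\sigma_1-\sigma_2)^2}{\sigma_1+\sigma_2}\,D+O(D^2).
\]
Hence there are $\lambda_*,c_*>0$ such that every $\lambda\in(0,\lambda_*]$ equals $\lambda(\omega)$ for some $\omega$ with $[z_1+z_2]^2\ge8c_*\lambda$. Fix this $\omega$. The profile $z_1-\varrho z_2$ is orthogonal to $z_2$. It therefore vanishes at $x=1$, and hence for all $x\ge1$.

\emph{Localization.} Let $\phi\in C_c^\infty(\R)$ equal one near the origin. For large $m$, let $L_mz$ have the nodal values $m^{-1/2}\phi(x/m)\phi(y/m)z(x)\cos\omega y$. For $z$ in the span of $z_1,z_2$, commuting the stencil with the cutoff leaves a remainder $O(m^{-3/2}q^{|x|})$ on $O(m)$ rows. Consequently, as $m\to\infty$,
\[
\nd{L_mz}^2\to c_\omega d_\omega(z,z),\qquad\nG{JL_mz}^2\to c_\omega[z]^2,\qquad c_\omega=\tfrac12m_\omega\textstyle\int\phi^2 .
\]
Inside $R_E$, a function $\varphi\in V_1'$ vanishes at the nodes with $x\ge1$, so only the remainder contributes to $d(L_mz_2,\varphi)$. Summing differences along rows gives $\sum_y\varphi(x,y)^2\le C(1+|x|)\nd\varphi^2$ on each column. Hence $\nd{P_1L_mz_2}=O(1/m)$, uniformly in $n$ and in the translation. Since $L_m(z_1-\varrho z_2)\in V_1'$,
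\[
P_1L_m(z_1+z_2)=L_m(z_1-\varrho z_2)+O(1/m).
\]
The symmetric formula holds for $P_2$. The other local projections vanish, because the support stays away from $\partial R_E$. Adding, we get $\Ploc L_m(z_1+z_2)=\lambda L_m(z_1+z_2)+O(1/m)$. It remains to normalize and to take $m$ large.
\end{proof}

The next lemma adds a prescribed discrete spectral measure to any given datum.

\begin{lemma}\label{lem:noise}
Let $\dim V_C=o(n)$. Fix distinct $\lambda_0,\dots,\lambda_k\in(0,\lambda_*]$ and weights $w_j>0$ with sum one. For all large $n$ and every $g^0$ with $\nG{g^0}\le1$, there is $g$ with $\nG g\le2$ such that, for all real polynomials $p$ of degree at most $k$,
\begin{equation}\label{eq:noise}
\nd{p(P)Sg}^2\ge\nd{p(P)Sg^0}^2+\frac{c_*}2\sum_{j=0}^kw_j\lambda_j\,p(\lambda_j)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\delta>0$ and apply Lemma \ref{lem:packet} to each $\lambda_j$. For some $c>0$ independent of $n$, the edge has room for $cn$ translates of each of these functions, all with disjoint supports. The translates $v$ are $d$-orthonormal, and the normalized jumps $\hat v=Jv/\nG{Jv}$ are orthonormal in $L^2(\Gamma)$. By Bessel's inequality,
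\[
\sum_v\Big(\nd{P_Cv}^2+\sum_{l=0}^{2k}(\hat v,JP^lSg^0)_\Gamma^2\Big)\le\dim V_C+\sum_{l=0}^{2k}25^l=o(n).
\]
For large $n$ we can thus choose, for each $j$, a translate $v_j$ whose term in this sum is at most $\delta^2$. In particular $\nd{(P-\lambda_j)v_j}\le2\delta$.

Put $g^1=\sum_j\sqrt{w_j}\,\hat v_j$ and $g=g^0+g^1$. Let $|p|$ be the Euclidean norm of the coefficients of $p$. With constants depending only on $k$,
\begin{align*}
d\big(p(P)Sg^0,p(P)Sg^1\big)&=\big(Jp(P)^2Sg^0,g^1\big)_\Gamma=O(\delta|p|^2),\\
d\big(p(P)Sg^1,v_j\big)&=p(\lambda_j)\sqrt{w_j}\,\nG{Jv_j}+O(\delta|p|).
\end{align*}
Expanding the square and using Bessel's inequality for the $v_j$, we obtain
\[
\nd{p(P)Sg}^2\ge\nd{p(P)Sg^0}^2+c_*\sum_jw_j\lambda_jp(\lambda_j)^2-O(\delta|p|^2).
\]
The sum is a positive definite quadratic form in $p$ that does not depend on $\delta$ or $n$. For small $\delta$, half of it absorbs the last term.
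\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $t_j=\cos(j\pi/(2k+1))$ and $\lambda_j=\lambda_*t_j^2$ for $0\le j\le k$. Lagrange interpolation gives $p(0)=\sum_j\ell_jp(\lambda_j)$ for $\deg p\le k$, with nonzero $\ell_j$ of alternating signs. Apply this to $p(\lambda_*t^2)=T_{2k+1}(t)/t$, where $T_l$ is the Chebyshev polynomial. We get $\sum_j|\ell_j|/t_j=2k+1$. Choose $w_j=|\ell_j|/((2k+1)t_j)$. If $p(0)=1$, then
\[
1\le(2k+1)\sum_jw_jt_j|p(\lambda_j)|\le(2k+1)\Big(\lambda_*^{-1}\sum_jw_j\lambda_jp(\lambda_j)^2\Big)^{1/2}.
\]
Now use Lemma \ref{lem:noise} with $g^0=0$. Since $\nd{Sg}\le2$, it gives $\cE_k\ge(c_*\lambda_*/8)^{1/2}/(2k+1)$ for all large $n$.
\end{proof}

\subsection{The lower bound for the GDSW coarse space}
Now $\gamma<1/2$ and $V_C$ is the GDSW space. In this subsection, constants may depend on the tissue. We first find a function of small Rayleigh quotient whose jump is comparatively large.

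\begin{lemma}\label{lem:sing}
There is $\rho_0$ such that, for all $\rho\ge\rho_0$ and $n\ge\rho_0\rho$, some $v\in V$ satisfies
\[
\nd v\lesssim1,\qquad d(Pv,v)\lesssim\rho^{-1},\qquad\nG{Jv}\gtrsim\rho^{-\gamma}.
\]
\end{lemma}
\begin{proof}
Take a corner with $\gamma_\cV=\gamma$, polar coordinates about it, and $\Theta=\Theta_1$. Its four tiles are cells. Since $0<\gamma<2$, the function $\Theta$ cannot vanish on both sides of a quadrant. Choose an edge $E$ at $\cV$ on which $\Theta\ne0$, between cells that we label $1$ and $2$. Let $\rho\ge2$ and $n\ge12\rho$, and define $v$ by
\[
d(v,\varphi)=G(\varphi):=\frac1\rho\Big(\int_{2\rho}^{3\rho}-\int_\rho^{2\rho}\Big)\varphi_1|_E\,dr\qquad\forall\varphi\in V .
\]

\emph{The upper estimates.} The trace and Poincar\'e inequalities on a square of size $3\rho$ give $|G(\varphi)|\lesssim|\varphi|_1$, so $\nd v\lesssim1$. GDSW functions are constant on the support of $G$, so $P_Cv=0$. Also $P_iv=0$ for $i\ne1,2$. If $\varphi$ lies in $V_1'$ or $V_2'$, it vanishes on one of the two mesh lines next to $E$, and hence $\|\varphi_1\|_{L^2(E)}\lesssim\nd\varphi$. The density of $G$ has $L^2(E)$ norm $(2/\rho)^{1/2}$. Thus $\nd{P_1v}^2+\nd{P_2v}^2\lesssim1/\rho$.

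\emph{A local energy bound.} Put $Q=\nG{Jv}+\rho^{-1/2}$. On each of the four cells, $v_i$ is the Galerkin approximation of a harmonic function $U_i$ whose Neumann data have $L^2$ norm $\lesssim Q$. We use the following known result: on a fixed rectangle, a harmonic function $U$ with Neumann data in $L^2$ satisfies $\|\nabla U\|_{H^{1/2}}\le C\|\partial_nU\|_{L^2}$. It follows from \cite{JK}, or directly from a cosine expansion. By C\'ea's lemma, the embedding $H^{1/2}\subset L^4$ and scaling, $|U_i-v_i|_{H^1(\Omega_i)}\lesssim Q$ and $\|\nabla U_i\|_{L^4(\Omega_i)}\lesssim Q$. By H\"older's inequality,
\begin{equation}\label{eq:local}
\|\nabla v\|_{L^2(\{r<R\})}\lesssim R^{1/2}Q\qquad(1\le R\le n).
\end{equation}

\emph{The jump.} We test with the dual singular function $\zeta=\chi_0(r)\,r^{-\gamma}\Theta$. Here $\chi_0$ is smooth, equals one on $[2,n/4]$, vanishes outside $[1,n/2]$, and satisfies $|\chi_0^{(j)}|\lesssim r^{-j}$ for $j\le2$. Both $\zeta$ and its flux are continuous, and $|\nabla^j\zeta|\lesssim(1+r)^{-\gamma-j}$ on each cell for $j\le2$. We have $G(\zeta)=c\rho^{-\gamma}$ with $c\ne0$, and $G(I^h\zeta-\zeta)=O(\rho^{-\gamma-2})$. Since $I^h\zeta$ is continuous, Green's formula gives
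\[
|G(I^h\zeta)|=|a(v,I^h\zeta)|\le|a(v,I^h\zeta-\zeta)|+\int_\Gamma|\sigma\partial_n\zeta|\,|Jv|+\Big|\sum_i\int_{\Omega_i}\sigma v\,\Delta\zeta\Big| .
\]
On a dyadic annulus of radius $R$, the $H^1$ seminorm of $I^h\zeta-\zeta$ is $\lesssim R^{-1-\gamma}$. By \eqref{eq:local}, the first term is $\lesssim Q\sum_{j\ge0}2^{-j(1/2+\gamma)}\lesssim Q$. The second term is $\lesssim\nG{Jv}$.

In the third term, $\Delta\zeta$ is $\Theta$ times a radial function supported in the annuli $\{R\le r\le2R\}$ with $R=1$ and $R=n/4$. Since $\int\sigma\Theta\,d\theta=0$, we may subtract a constant from $v$ on each annulus. By the broken Poincar\'e inequality, each contributes at most a constant times
\[
R^{-\gamma}\big(\|\nabla v\|_{L^2(\{r<2R\})}+R^{-1/2}\nG{Jv}\big).
\]
This is $\lesssim Q$ for $R=1$, by \eqref{eq:local}, and $\lesssim n^{-\gamma}$ for $R=n/4$, because $\nd v\lesssim1$. Altogether,
\[
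\rho^{-\gamma}\lesssim\nG{Jv}+\rho^{-1/2}+n^{-\gamma}.
\]
As $\gamma<1/2$, the last two terms can be absorbed when $\rho$ and $n/\rho$ are large.
\end{proof}

Combined with the source condition, this function places spectral mass in a prescribed window.

\begin{lemma}\label{lem:window}
Let $0<\delta<1$. For all sufficiently small $\mu>0$ and all $n\ge\rho_0/\mu$, there is $y$ in the range of $\Pi((\mu^{1+\delta},\mu^{1-\delta}])$ with $\nd y\lesssim1$ and $\nG{Jy}\gtrsim\mu^\gamma$.
\end{lemma}
\begin{proof}
Since $\gamma<1/2$, we can choose $s\in(0,\gamma)$ with $s(1+\delta)>\gamma$ and $s(1-\delta)+\delta/2>\gamma$. The identity $(J\Pi_t\varphi,g)_\Gamma=d(\varphi,\Pi_tSg)$ and \eqref{eq:source} give $\nG{J\Pi_t\varphi}\le C_st^s\nd\varphi$ for all $\varphi\in V$.

Take $v$ from Lemma \ref{lem:sing} with $\rho=1/\mu$. Its component in $(0,\mu^{1+\delta}]$ has a jump of norm $O(\mu^{s(1+\delta)})$. Its component in $(t,2t]$ has norm $\lesssim(\mu/t)^{1/2}$, and hence a jump of norm $O(\mu^{1/2}t^{s-1/2})$. The sum over $t=2^j\mu^{1-\delta}$, $j\ge0$, is $O(\mu^{s(1-\delta)+\delta/2})$. Both contributions are $o(\mu^\gamma)$, uniformly in $n$. We take for $y$ the remaining component of $v$.
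\end{proof}

One window would not suffice, since the PCG polynomial adapts to the datum and could vanish on the eigenvalues in it. We use several windows, and control the growth of the polynomial by Lemma \ref{lem:noise}.

\begin{proof}[Proof of Theorem \ref{thm:gdsw}]
Since $\cE_k$ is nonincreasing in $k$, it suffices to consider large $k$. Let $M=\lceil2/\varepsilon\rceil$. Choose $a_1<\dots<a_M$ and $\delta\in(0,1)$ such that the intervals $[(1-\delta)a_l,(1+\delta)a_l]$ are disjoint and contained in $(2+\varepsilon,2+2\varepsilon)$. Put $\mu_l=k^{-a_l}$ and $I_l=(\mu_l^{1+\delta},\mu_l^{1-\delta}]$. These windows lie in $(0,k^{-2-\varepsilon})$. For large $k$, points of different windows differ by a factor of at least two.

\emph{The datum.} For large $n$, let $y_l$ be given by Lemma \ref{lem:window} with $\mu=\mu_l$. There is a unit vector $g^0$ with $|(g^0,Jy_l)_\Gamma|\ge c_M\nG{Jy_l}$ for all $l$, where $c_M>0$ depends only on $M$. Indeed, $M$ sufficiently thin equatorial bands cannot cover the unit sphere of a space of dimension at most $M$. Since $d(Sg^0,y_l)=(g^0,Jy_l)_\Gamma$ and $\gamma a_l\le2\gamma+\varepsilon$,
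\begin{equation}\label{eq:mass}
\nd{\Pi(I_l)Sg^0}\gtrsim c_M\mu_l^\gamma\ge c_Mk^{-2\gamma-\varepsilon}\qquad(1\le l\le M).
\end{equation}
The conductivities are not all equal, because $\gamma<1$. Apply Lemma \ref{lem:noise} to $g^0$, with equal weights and $\lambda_j=\lambda_*t_j^2$, where $t_0,\dots,t_k$ are the positive zeros of $T_{2k+2}$. Let $g$ be the resulting datum, and let $p$ be any real polynomial with $\deg p\le k$ and $p(0)=1$. Since $\nd{Sg}\le2$, it is enough to bound $\nd{p(P)Sg}$ from below. We may assume that this norm is at most one.

\emph{A bound for $p$ near the origin.} Write $t\,p(\lambda_*t^2)=\sum_{i=0}^kb_iT_{2i+1}(t)$. By Gauss-Chebyshev quadrature and \eqref{eq:noise},
\[
\frac12\sum_ib_i^2=\frac1{k+1}\sum_jt_j^2\,p(\lambda_j)^2\le\frac2{c_*\lambda_*}.
\]
For complex $t$ we have $|T_l(t)|\le(|t|+\sqrt{1+|t|^2})^l\le e^{l|t|}$. Taking $|t|=1/k$ shows that $|p|\lesssim k^{3/2}$ on the circle $|\lambda|=\lambda_*/k^2$. Let $\tilde p$ be the Taylor polynomial of $p$ at $0$ of degree $M-1$. By Cauchy's estimates, for large $k$,
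\[
|p-\tilde p|\le C_\varepsilon k^{3/2-\varepsilon M}\le C_\varepsilon k^{-1/2}\qquad\text{on }[0,k^{-2-\varepsilon}].
\]

\emph{A window on which $p$ is not small.} Let $c'=1/(M2^{M+1})$. Suppose that each $I_l$ contains a point $x_l$ with $|p(x_l)|<c'$. Then $|\tilde p(x_l)|\le2c'$ for large $k$, and Lagrange interpolation gives
\[
1=\tilde p(0)\le\sum_{l=1}^M|\tilde p(x_l)|\prod_{i\ne l}\frac{x_i}{|x_i-x_l|}\le M\cdot2c'\cdot2^{M-1}=\frac12,
\]
a contradiction. Hence $|p|\ge c'$ on the whole of some $I_l$. By \eqref{eq:noise} and \eqref{eq:mass},
\[
\nd{p(P)Sg}\ge\nd{p(P)Sg^0}\ge c'\,\nd{\Pi(I_l)Sg^0}\gtrsim c'c_M\,k^{-2\gamma-\varepsilon}.\qedhere
\]
\end{proof}

\section{An application to the conductivity distributions of the cardiac EMI tests}\label{sec:appl}
In the EMI model, the gating variables and the ionic concentrations enter \eqref{eq:step} only through $g$, so Theorem \ref{thm:upper} holds for every ionic model. We now evaluate the exponent for the four distributions of cell conductivities used in \cite{HPS}. The extracellular conductivity $\sigma_0$ is arbitrary, and $\Lambda\le2$.

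In the \texttt{normal} distribution all cells have the same conductivity, and in the \texttt{capsule} distribution an inner rectangular block has a different one. In both cases every corner has two adjacent tiles of equal conductivity, so $\gamma>1/2$ by Lemma \ref{lem:exp}. In the \texttt{random} distribution the cell conductivities differ by a factor of at most $4/3$. Where four cells meet, the numerator in \eqref{eq:gamma} is then less than $1$ and the denominator is at least $16$, so again $\gamma>1/2$. In these three cases $\cE_k\le C/k$, uniformly in $N$. A relative error ${\rm tol}$ is thus reached in $O(1/{\rm tol})$ iterations, independently of the mesh. This order is optimal as soon as two of $\sigma_0,\dots,\sigma_N$ differ.

In the \texttt{checkboard} distribution, on a block of at least $2\times2$ cells, two conductivities of ratio $\alpha<1$ alternate. Where four cells meet, \eqref{eq:gamma} becomes $\cot(\pi\gamma_\cV/2)=(1-\alpha)/(2\sqrt\alpha)$, that is, $\gamma_\cV=(4/\pi)\arctan\sqrt\alpha$. All other corners have exponents above $1/2$. By Corollary \ref{cor},
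\[
\overline\cE_k=k^{-e(\alpha)+o(1)},\qquad e(\alpha)=\min\Big\{1,\frac8\pi\arctan\sqrt\alpha\Big\}.
\]
Since $\tan(\pi/8)=\sqrt2-1$, the exponent is less than one exactly when $1/\alpha>3+2\sqrt2\approx5.83$. This includes all the contrasts tested in \cite{HPS}; see Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\
\midrule
GDSW coarse space & $0.78$ & $0.25$ & $0.08$ & $0.025$\\
best coarse space of dimension $o(H/h)$ & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Mesh-independent convergence exponents for the checkerboard. The last row is attained by the $\frac12$-enriched space.}
\label{tab}
\end{table}

There is no conflict with the robustness reported in \cite{HPS}. That was measured on one mesh and for one simulated datum, whereas our lower bounds concern the worst datum under mesh refinement. They show that in this limit the checkerboard and the capsule behave differently, and that the difference is due to the coarse space.

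\section{Conclusions}\label{sec:concl}
For rectangular cells and time steps with $\Lambda\le2$, the GDSW method reaches any fixed relative accuracy on the systems \eqref{eq:step} in a number of iterations that is bounded independently of $h$, $\tau$ and $N$. Unless all conductivities coincide, such a bound must be algebraic in the tolerance, and the exact convergence exponent is $\min\{1,2\gamma\}$. With the same local solvers, no coarse space of dimension $o(H/h)$ raises the exponent above one. On a fixed mesh and for very small tolerances, the classical geometric estimate is of course the better one.

Several questions remain. We have no lower bound when all conductivities, including the extracellular one, are equal. For $\gamma\le1/2$ the two bounds differ by a factor $k^{o(1)}$, and we have not quantified how fine the mesh must be in Theorems \ref{thm:any} and \ref{thm:gdsw}. The functions $\xi_\cV$ identify the best possible rate, but they are not locally supported, and a practical method would need a localized version. Finally, the proofs use reflection across straight edges, so general cell shapes and three-dimensional tissues require other arguments.

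\end{document}
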